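# Nonlinear Leverage Scores of a ReLU Neuron: The Oversampling Factor Is √d

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, sampling rows at their leverage scores works once the scores are inflated by a logarithmic factor. Rajmohan and Roosta (2025) extended these scores to nonlinear models through an adjoint operator, and their guarantee inflates them by the dimension $d$. We ask what factor a ReLU neuron really needs, and show that it is $d^{1/2\pm o(1)}$. If the nonlinear leverage scores have parameter-independent upper bounds of sum $\Lambda$, then $\widetilde O(\Lambda\sqrt d/\varepsilon^2)$ samples give relative error $1+\varepsilon$ for arbitrary labels. Conversely, there are datasets on which every algorithm, even an adaptive one, must read $\Lambda d^{1/2-o(1)}$ labels to achieve any constant factor. In the normalization of Rajmohan and Roosta, the optimal dependence on the dimension is $d^{3/2}$.

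## 1. Introduction

Fitting a ReLU neuron to inputs $x_i\in\mathbb R^d$ and labels $y_i\in\mathbb R$ means solving

$$\min_{\theta\in\mathcal C}\Big\{\mathcal L(\theta)=\sum_{i=1}^n\big(g_i(\theta)-y_i\big)^2\Big\},\qquad g_i(\theta)=\langle x_i,\theta\rangle_+ . \tag{1}$$

Throughout, $\mathcal C\subseteq\mathbb R^d$ is convex, possibly all of $\mathbb R^d$, and $\theta^\star$ solves (1). Importance sampling draws a list $\mathcal S$ of $s$ independent indices from a distribution $(\tau_i)$ and minimizes $\mathcal L_{\mathcal S}(\theta)=\sum_{i\in\mathcal S}(g_i(\theta)-y_i)^2/(s\tau_i)$ over $\mathcal C$. We want every minimizer $\theta^\star_{\mathcal S}$ to satisfy

$$\mathcal L(\theta^\star_{\mathcal S})\le(1+\varepsilon)\,\mathcal L(\theta^\star). \tag{2}$$

Rajmohan and Roosta (2025) attach to each parameter a *nonlinear dual matrix*, whose rows are the adjoints $\int_0^1\nabla g_i(t\theta)\,dt$. For (1), this matrix and its augmented form are

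$$F^\star(\theta)=\operatorname{diag}\big(\mathbf 1\{\langle x_i,\theta\rangle>0\}\big)X,\qquad \widehat F^\star(\theta)=[\,F^\star(\theta)\mid -y\,].$$

Their nonlinear leverage score $\tau_i(\theta)$ is the leverage of row $i$ of $\widehat F^\star(\theta)$, divided by the rank. Assuming

$$\beta\,\tau_i(\theta)\le\tau_i\quad\text{for all } i \text{ and all }\theta\in\mathcal C, \tag{3}$$

they obtain (2), with an extra additive term, from $\widetilde O(d^2/(\beta\varepsilon^2))$ samples. One factor $d/\beta$ is the sum of the dominating leverages. The other factor $d$ comes from a union bound over parameters and has no linear counterpart.

How much of this second factor is real? For the ReLU neuron, we find that its square root is.

**Contributions.**

1. Under (3), $\widetilde O(d^{3/2}/(\beta\varepsilon^2))$ samples give (2). There is no additive term and no dependence on $n$, a radius or a condition number. Only the scores of $F^\star$ are needed, and these do not involve the labels (Theorem 3.1).
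2. The exponent $3/2$ is optimal, already for $\mathcal C=\mathbb R^d$ and $\beta\ge1/\log^3d$. The lower bound covers algorithms that query labels adaptively and output arbitrary predictions (Theorem 3.2).

**Notation.** The matrix $X$ has rows $x_i$, $g=(g_1,\dots,g_n)$, and $a_\pm=\max\{\pm a,0\}$. The leverage of row $i$ of $A$ is $\operatorname{lev}_i(A)=\max\{(Au)_i^2:\|Au\|_2\le1\}$. For a signed measure $\mu$ on a finite set and a map $h$, we write $h\mu$ for the image measure. The constant $C$ may change from line to line, and $\widetilde O$ hides logarithms of its argument.

## 2. Background and Related Work

**Sampling for linear models.** Leverage score sampling solves least squares with $O(d\log d+d/\varepsilon)$ labels, and $\Theta(d/\varepsilon)$ is optimal (Chen and Price, 2019). Sample sizes nearly linear in $d$ are also known for approximating many symmetric losses of linear forms (Jambulapati et al., 2024).

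**Sampling for nonlinear models.** Gajjar et al. (2023) showed that, for general $X$, relative error in (1) cannot be reached with $\operatorname{poly}(d)$ labels. Following Gajjar et al. (2024), Li and Tai (2025) obtained the factor $1+\varepsilon$ from $\widetilde O(d/\varepsilon^2)$ labels, at the price of an additive error $\varepsilon\|X\theta^\star\|_2^2$. That term can be arbitrarily large compared with the optimal loss. Recent work treats unknown link functions (In et al., 2026) and Gaussian inputs (Diakonikolas et al., 2026).

Data-dependent guarantees come from sensitivity sampling (Langberg and Schulman, 2010; Feldman and Langberg, 2011) and Christoffel sampling (Adcock et al., 2023, 2024). These frameworks multiply a sum of scores by a complexity term, which is of order $d$ for a neuron. Our upper bound lowers this multiplier to $\sqrt d$. We know of no earlier result showing that a neuron needs any polynomial multiplier.

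**Origins of the tools.** The upper bound uses the matching loss of Auer et al. (1995), Bregman (1967) projections, and chaining in the manner of Rudelson (1999). Its counting step adapts the contraction argument of Karger (1993) and Khanna et al. (2024), using the leave-one-out bound of Cohen et al. (2015). Clarkson et al. (2019) locate saturated coordinates in Tukey regression in a related way. The lower bound uses lossless expanders (Guruswami et al., 2009) and their $\ell_1$ isometry property (Berinde et al., 2008). Its recursion is modeled on proof composition (Arora and Safra, 1998).

## 3. The Oversampling Factor: Our Approach

### 3.1 Envelopes

**Definition 3.1 (Envelope).** An *envelope* is a vector of positive numbers $\lambda_i$ with $\operatorname{lev}_i(F^\star(\theta))\le\lambda_i$ for all $i$ and all $\theta\in\mathcal C$. Its *size* is $\Lambda=\sum_i\lambda_i$.

Appending a column cannot decrease a leverage. So (3) gives the envelope $\lambda_i=(d+1)\tau_i/\beta$, of size $(d+1)/\beta$. Rows with $\tau_i=0$ have zero loss on $\mathcal C$ and may be dropped.

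An envelope yields a form of strong convexity for $\Phi(\theta)=\|g(\theta)\|_2^2$.

**Proposition 3.1.** *For all $i$ and $\theta,\theta'\in\mathcal C$,*

$$(g_i(\theta)-g_i(\theta'))^2\le\lambda_i\big[\Phi(\theta)-\Phi(\theta')-\langle\nabla\Phi(\theta'),\theta-\theta'\rangle\big], \tag{4}$$

$$(g_i(\theta)-g_i(\theta'))^2\le2\lambda_i\|g(\theta)-g(\theta')\|_2^2. \tag{5}$$

*Proof.* Along a segment of $\mathcal C$ with direction $u$, the function $\lambda_i\Phi-g_i^2$ is continuously differentiable and piecewise quadratic. Its second derivative is $2\lambda_i\|F^\star u\|_2^2-2(F^\star u)_i^2\ge0$, so it is convex on $\mathcal C$. The tangent inequality gives (4), because

$$a_+^2-b_+^2-2b_+(a-b)=(a_+-b_+)^2+2b_+a_-. \tag{6}$$

Midpoint convexity gives (5), because $\frac12a_+^2+\frac12b_+^2-(\frac{a+b}2)_+^2$ lies between $\frac14(a_+-b_+)^2$ and $\frac12(a_+-b_+)^2$. ∎

### 3.2 Counting Parameters near the Optimum

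Put $\Delta(\theta)=g(\theta)-g(\theta^\star)$ and $\mathcal B=\{\theta\in\mathcal C:\|\Delta(\theta)\|_2\le1\}$. To use (4), we would like $\Phi$ to stay close to an affine function on $\mathcal B$. The tangent at $\theta^\star$ fails, since the last term of (6) is uncontrolled on rows that switch off. A suitable affine function does work on an $e^{-O(\sqrt d)}$ fraction of any finite subset.

**Proposition 3.2.** *For every finite $P\subseteq\mathcal B$ there are $P'\subseteq P$ with $|P'|\ge e^{-32\sqrt d}|P|$ and a function $\Psi\ge0$ such that $\Psi-\Phi$ is affine and $\Psi\le18\sqrt d$ on $P'$.*

This is proved in Appendix A.1. For a list $\mathcal S$ of $s$ indices, define

$$\varrho(\theta,\theta')=\max_{i\in\mathcal S}|g_i(\theta)-g_i(\theta')|/\sqrt{\lambda_i}.$$

**Proposition 3.3.** *If the points of a finite set $P\subseteq\mathcal B$ are more than $2t$ apart in $\varrho$, then*

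$$\log|P|\le32\sqrt d+18\sqrt d\,t^{-2}\log(2s+1).$$

*Proof.* Take $P'$ and $\Psi$ from Proposition 3.2. We encode each $\theta\in P'$. Start from $\mathcal K_0=\operatorname{conv}P'$, and let $\theta_k$ be a minimizer of $\Psi$ on $\mathcal K_k$, selected by a fixed rule. Stop if $\varrho(\theta,\theta_k)\le t$. Otherwise record an index $i\in\mathcal S$ and a sign for which

$$\pm(g_i(\theta)-g_i(\theta_k))\ge t\sqrt{\lambda_i}.$$

Let $\mathcal K_{k+1}$ be the set of points of $\mathcal K_k$ that satisfy this inequality in place of $\theta$. It contains $\theta$. It is compact and convex, since $g_i$ is a continuous monotone function of a linear form.

Optimality gives $\langle\nabla\Psi(\theta_k),\theta_{k+1}-\theta_k\rangle\ge0$, so (4) implies $\Psi(\theta_{k+1})\ge\Psi(\theta_k)+t^2$. The record therefore has at most $18\sqrt d/t^2$ entries, each with at most $2s$ possible values. It determines a point within $t$ of $\theta$, so distinct points of $P'$ have distinct records. ∎

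### 3.3 A Sufficient Sample Size

Sample with $\tau_i=\lambda_i/\Lambda$ and $s\ge3$. Write $\langle a,b\rangle_{\mathcal S}=\sum_{i\in\mathcal S}a_ib_i/(s\tau_i)$, with seminorm $\|\cdot\|_{\mathcal S}$. Let $r=g(\theta^\star)-y$, and set

$$Z_1=\sup_{\mathcal B}\big|\|\Delta\|_{\mathcal S}^2-\|\Delta\|_2^2\big|,\qquad Z_2=\sup_{\mathcal B}\big|\langle\Delta,r\rangle_{\mathcal S}-\langle\Delta,r\rangle\big|.$$

Condition on $\mathcal S$. Suppose $\alpha:\mathcal B\to\mathbb R^s$ vanishes at $\theta^\star$ and is $W$-Lipschitz from $\varrho$ to the Euclidean norm. By (5), $\mathcal B$ has $\varrho$-diameter less than $3$. For a vector $\chi$ of independent signs, Proposition 3.3 and Dudley's entropy integral, truncated at $s^{-1/2}$, give

$$\mathbb E_\chi\sup_{\mathcal B}|\langle\chi,\alpha\rangle|\le CW\Big(1+\int_{s^{-1/2}}^3\frac{d^{1/4}\sqrt{\log s}}{t}\,dt\Big)\le CWd^{1/4}\log^{3/2}s.$$

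For $\alpha=(\Delta_i^2/(s\tau_i))_{i\in\mathcal S}$ we can take $W=2\sqrt{\Lambda(1+Z_1)/s}$. For $\alpha=(\Delta_ir_i/(s\tau_i))_{i\in\mathcal S}$ we can take $W=\sqrt{\Lambda/s}\,\|r\|_{\mathcal S}$. Put $\delta^2=\Lambda\sqrt d\,(\log^3s)/s$. Symmetrization and Jensen's inequality yield

$$\mathbb EZ_1\le C\delta\sqrt{1+\mathbb EZ_1},\qquad \mathbb EZ_2\le C\delta\|r\|_2. \tag{7}$$

Suppose $\delta$ is at most a small absolute multiple of $\varepsilon<1$, and fix $\sigma>\|r\|_2$. By homogeneity we may rescale $y$ and $\mathcal C$ so that $\sigma=1/20$. By (7) and Markov's inequality, with probability at least $0.9$,

$$\|r\|_{\mathcal S}\le1/4\quad\text{and}\quad Z_1+2Z_2\le\varepsilon\sigma^2.$$

On this event, every sampled minimizer has $\|\Delta(\theta^\star_{\mathcal S})\|_{\mathcal S}\le2\|r\|_{\mathcal S}\le1/2$. Each $|\Delta_i|$ is nondecreasing along the segment from $\theta^\star$ to $\theta^\star_{\mathcal S}$. If the segment left $\mathcal B$, it would contain a point with $\|\Delta\|_2=1$ and $\|\Delta\|_{\mathcal S}\le1/2$, contradicting the bound on $Z_1$. Hence $\theta^\star_{\mathcal S}\in\mathcal B$, and

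$$\mathcal L(\theta^\star_{\mathcal S})-\mathcal L(\theta^\star)\le\mathcal L_{\mathcal S}(\theta^\star_{\mathcal S})-\mathcal L_{\mathcal S}(\theta^\star)+Z_1+2Z_2\le\varepsilon\sigma^2.$$

In the original scale, the events "every sampled minimizer has excess loss at most $\varepsilon\sigma^2$" are nested. Letting $\sigma\downarrow\|r\|_2$ proves our first main result.

**Theorem 3.1 (Upper Bound).** *There is an absolute constant $C$ with the following property. Let $\lambda$ be an envelope of size $\Lambda$, let $y\in\mathbb R^n$, and let $\varepsilon\in(0,1)$. Draw $s\ge3$ indices with probabilities $\lambda_i/\Lambda$, where*

$$s\ge C\,\Lambda\sqrt d\;\varepsilon^{-2}\log^3s.$$

*Then, with probability at least $0.9$, every minimizer of $\mathcal L_{\mathcal S}$ over $\mathcal C$ satisfies (2). In particular, $\widetilde O(d^{3/2}/(\beta\varepsilon^2))$ samples suffice under (3).*

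**Remark 3.1.** The theorem cannot be proved by embedding all the dual matrices at once. Choose $2d$ unit vectors very close to each basis vector $e_j$, with any $d$ of the chosen vectors independent. Use them and their negatives as rows. For $\theta\ne0$, at least $d+1$ rows of each cluster are active, so there is an envelope with $\Lambda=4d$.

Suppose a weighted subset preserves every $\|F^\star(\theta)u\|_2^2$ within $1\pm\frac12$. Taking $\theta=u=x_i$ bounds each weight by $3n/2$. If the subset has fewer than $d$ rows in cluster $j$, then a nonzero $\theta$ orthogonal to them, with $u=e_j$, violates the approximation. So the subset has at least $d^2$ rows.

### 3.4 A Necessary Sample Size

We hide a string $v\in\mathbb F_2^m$, with $m$ close to $\sqrt d$, in the labels of many *test rows*. Further rows, whose labels reveal nothing about $v$, keep the leverage of the test rows small at every parameter.

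The construction has two ingredients, proved in Appendices A.2 and A.3. For $\xi\in\mathbb R^B$, let $\xi_{(j)}$ be its $j$th largest entry in absolute value, and put $\|\xi\|_*=\max_jj^{3/2}|\xi_{(j)}|$.

**Proposition 3.4.** *For $B\ge2$ there is a set $\mathcal P\subset\mathbb R_+^B$ of $O(B\log^2B)$ vectors with this property. If $\pi\ne0$ and $\|\pi_-\|_1\ge\|\pi_+\|_1/2$, then $\{p\in\mathcal P:\langle p,\pi\rangle<0\}$ spans $\mathbb R^B$.*

**Proposition 3.5.** *Fix $\gamma>0$. For all large $m$ there is a list $\mathcal H$ of maps from $\mathbb F_2^m$ to a set of size $B$, containing the coordinate maps, with $|\mathcal H|,B\le m^{1+\gamma}$, such that*

$$\mu(\{v:v_i=c\})^2\le\frac{m^\gamma}{|\mathcal H|}\sum_{h\in\mathcal H}\|h\mu\|_*^2 \tag{8}$$

*for every signed measure $\mu$ on $\mathbb F_2^m$, every $i\le m$ and every $c\in\mathbb F_2$.*

**The dataset.** Fix a small $\gamma>0$ and a constant $c_0\ge2$. Let $d$ be large and $d\log^3d\le\Lambda\le d^{c_0}$. Set

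$$m=\lfloor d^{1/(2+2\gamma)}\rfloor,\quad q=\lfloor\log_2(\Lambda m^{-3\gamma})\rfloor,\quad m'=\lfloor m/q\rfloor,\quad\Gamma^2=m^\gamma/m'.$$

The space of tuples $(h\mu)_{h\in\mathcal H}$ has dimension at most $d$. Fix a linear surjection from $\mathbb R^d$ onto it. Each $\theta$ then has *tables* $\theta_h\in\mathbb R^B$, all with the same sum $t(\theta)$. The coordinate tables define linear forms $z_{i,c}(\theta)=\mu(\{v:v_i=c\})$. For each $v$, choose $\theta^v$ whose tables are those of the unit mass at $v$.

Choose $a_1,\dots,a_{2d}$ at random in a ball so small that $\sum_k\langle a_k,\theta^v\rangle^2\le1$ for all $v$. Almost surely, any $d$ of them are independent, and so are any $d$ forms $\pm\langle a_k,\cdot\rangle-t$ with distinct $k$. Fix $m'$ disjoint blocks $I\subset[m]$ of size $q$.

The rows of $X$ are the following linear forms, where $K$ is large and is chosen last.

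| Row | Linear form in $\theta$ | Range | Label |
|---|---|---|---|
| anchor | $0$ | | $1$ |
| mass | $Kt(\theta)$ | | $K$ |
| light | $\pm\langle a_k,\theta\rangle$ | $k\le2d$ | $0$ |
| heavy | $K(\pm\langle a_k,\theta\rangle-t(\theta))$ | $k\le2d$ | $0$ |
| wall | $-K\langle p,\theta_h\rangle$ | $h\in\mathcal H$, $p\in\mathcal P$ | $0$ |
| barrier | $(2t(\theta)-2^l\theta_h(c))/\sqrt{\lvert\mathcal H\rvert}$ | all $h,c$, and $0\le l\le\log_2B$ | $2/\sqrt{\lvert\mathcal H\rvert}$ |
| test | $\Gamma\big(\sum_{i\in I}z_{i,w_i}(\theta)-(q-1)t(\theta)\big)$ | blocks $I$, $w\in\mathbb F_2^I$ | $\Gamma\,\mathbf 1\{v_I=w\}$ |

Call the label vector $y^v$. The parameter $\theta^v$ fits the mass, heavy, wall and test rows exactly. Among the barrier rows, it errs only at the one occupied cell of each table. Therefore

$$\min_\theta\mathcal L(\theta)\le2+4(1+\log_2B)=O(\log m). \tag{9}$$

**The scores.** Fix $v$ and $\theta\neq0$, and let $(u,\zeta)$ satisfy $\|F^\star(\theta)u-\zeta y^v\|_2\le1$. The anchor gives $|\zeta|\le1$. We claim that

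$$\frac1{|\mathcal H|}\sum_h\|u_h\|_*^2\le C. \tag{10}$$

Below, $o_K(1)$ tends to zero as $K\to\infty$ with everything else fixed. The convergence is uniform in $\theta$, since there are finitely many activation patterns.

Suppose $t(\theta)\le0$. More than $d$ of the numbers $\langle a_k,\theta\rangle$ are nonzero, and each activates a heavy row. These rows span, so $u=o_K(1)$ and (10) holds.

Suppose $t(\theta)>0$. The mass row gives $|t(u)-\zeta|\le1/K$. If $\theta_h$ satisfies the hypothesis of Proposition 3.4, the active walls force $u_h=o_K(1)$.

Every other table has $\|(\theta_h)_+\|_1<2t(\theta)$. A barrier row of level $l$ is inactive only if $\theta_h(c)\ge2^{1-l}t(\theta)$, which therefore happens for fewer than $2^l$ cells $c$. An active barrier row contributes the entry

$$\big(2(t(u)-\zeta)-2^lu_h(c)\big)/\sqrt{|\mathcal H|}.$$

So the sums $Q_h=\sum_{(c,l)\text{ active}}4^lu_h(c)^2$ satisfy $\sum_hQ_h\le3|\mathcal H|$ for large $K$.

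In such a table all cells are active at level $0$, so the largest squared entry of $u_h$ is at most $Q_h$. For $j\ge2$, take $l$ with $j/4<2^l\le j/2$. At least half of the $j$ largest entries are active at level $l$, so $Q_h\ge(j/2)(j/4)^2(u_h)_{(j)}^2$. Thus $\|u_h\|_*^2\le32Q_h$, which proves (10).

By (8) and (10), all $z_{i,c}(u)$ are $O(m^{\gamma/2})$, and so is $t(u)=z_{i,0}(u)+z_{i,1}(u)$. Every test row of $\widehat F^\star(\theta)$ thus has leverage $O(\Gamma^2q^2m^\gamma)$. The active light rows span $\mathbb R^d$, so $(d+1)\tau_i(\theta)\le2\operatorname{lev}_i(\widehat F^\star(\theta))$ for all $i$. At $\theta=0$ we have $\tau_i(0)=(y_i^v)^2/\|y^v\|_2^2$, which is $o_K(1)$ outside the mass row.

Consequently $(d+1)\tau_i(\theta)\le\lambda_i$ for all $\theta$ and $v$, where

- $\lambda_i=d+1$ on the mass row,
- $\lambda_i=C\Gamma^2q^2m^\gamma$ on the $m'2^q$ test rows,
- $\lambda_i=2$ on the remaining $O(d\log^2d)$ rows.

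The sum is $O(d\log^2d+2^qq^2m^{2\gamma})\le\Lambda$. We increase one entry to make it exactly $\Lambda$.

**The queries.** Let $v$ be uniform. Each block has $2^q$ test rows and one nonzero label, whose position is uniform and independent across blocks. Suppose an algorithm reads $Q$ labels and, with probability at least $1/2$, outputs $\widehat y$ with $\|\widehat y-y^v\|_2^2\le c_0\min\mathcal L$.

In each block, guess the position where $\widehat y$ is largest. A wrong guess implies squared error at least $\Gamma^2/2$ in that block. Being wrong in half of the blocks would cost $m^\gamma/4$, which exceeds $c_0$ times (9). After $m'$ further queries at the guesses, the expected number of nonzero test labels found is therefore at least $m'/4$.

On the other hand, each of the first $2^{q-1}$ distinct queries in a block succeeds with conditional probability at most $2^{1-q}$. At most $2^{1-q}(Q+m')$ blocks receive more queries than that. Hence $m'/4\le2^{2-q}(Q+m')$, so

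$$Q\ge m'(2^{q-4}-1)\ge\Lambda d^{1/2-3\gamma}.$$

Renaming $\gamma$ gives our second main result.

**Theorem 3.2 (Lower Bound).** *Fix $\gamma>0$ and $c_0\ge2$, and let $\mathcal C=\mathbb R^d$. For all large $d$ and all $\Lambda\in[d\log^3d,\,d^{c_0}]$, there are a matrix $X$, an envelope $\lambda$ of size $\Lambda$, and a finite set $\mathcal Y$ of label vectors with two properties.*

1. *For every $y\in\mathcal Y$, condition (3) holds with $\tau_i=\lambda_i/\Lambda$ and $\beta=(d+1)/\Lambda$.*
2. *Suppose a randomized adaptive algorithm knows $X$, $\lambda$ and $\mathcal Y$, and for each $y\in\mathcal Y$ outputs, with probability at least $1/2$, a vector $\widehat y$ with $\|\widehat y-y\|_2^2\le c_0\min_\theta\mathcal L(\theta)$. Then it reads at least $\Lambda d^{1/2-\gamma}\ge d^{3/2-\gamma}/\beta$ labels in the worst case.*

## 4. Conclusions and Further Thoughts

For a ReLU neuron at constant accuracy, the worst-case ratio of label complexity to envelope size is $d^{1/2\pm o(1)}$. This lies strictly between the logarithmic factor for linear models and the factor $d$ needed to embed all the dual matrices.

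Our results count labels. They do not address the cost of computing an envelope or of solving the sampled nonconvex problem, and we do not claim that the dependence on $\varepsilon$ is optimal. The hard datasets have rows of very different scales, so well-conditioned data may need less oversampling. The corresponding exponent for networks with several neurons remains open.

## A. Appendix

### A.1 Proof of Proposition 3.2

Let $b=g(\theta^\star)$ and $J=\{j:b_j>0\}$. Give $j\in J$ the weight $b_j^2$, and put $u_j=x_j/b_j$. Call $j$ *saturated* for $\theta$ if $|\langle u_j,\theta-\theta^\star\rangle|>1$. In that case $|\Delta_j(\theta)|\ge b_j$. So for $\theta\in\mathcal B$ the saturated indices have total weight at most $1$.

Let $R=16d$. We shrink $P$ and a set $A$, initially $J$, while maintaining

$$|\langle u_j,\theta-\theta^\star\rangle|\le\sqrt R\qquad(j\in J\setminus A,\ \theta\in P). \tag{11}$$

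Suppose $A$ has weight $w>4\sqrt d$. Draw $j_1,\dots,j_R$ independently from $A$, in proportion to weight. Call $j$ *covered* if $u_ju_j^\top\preceq\sum_ku_{j_k}u_{j_k}^\top$. Let $H$ be the event that the uncovered part of $A$ has weight at most $w/2$. Let $E_\theta$ be the event that no draw is saturated for $\theta$. Its probability is $p\ge(1-1/w)^R\ge e^{-2R/w}$.

Given $E_\theta$, the draws are independent samples from the unsaturated part of $A$. Among $R+1$ vectors in $\mathbb R^d$, at most $2d$ have leverage above $1/2$, and each of the rest is covered by the other $R$. By exchangeability, a fresh unsaturated draw is uncovered with probability at most $1/8$.

By Markov's inequality, the uncovered unsaturated weight is at most $w/4$ with conditional probability at least $1/2$. The saturated weight is at most $1\le w/4$. Hence $\Pr(H\mid E_\theta)\ge1/2$, and

$$\Pr(E_\theta\mid H)\ge\frac{p/2}{p/2+1-p}\ge p^2\ge e^{-4R/w}.$$

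Some outcome in $H$ therefore lies in $E_\theta$ for at least an $e^{-4R/w}$ fraction of $P$. Keep these parameters and remove the covered indices from $A$. This preserves (11).

The weight at least halves at each step. When it first drops to $4\sqrt d$ or less, the surviving set $P'$ is at least a fraction $\exp(-8R/(4\sqrt d))=e^{-32\sqrt d}$ of the original.

Let $c_j=b_j$ on $J\setminus A$ and $c_j=0$ elsewhere. Define

$$\Psi(\theta)=\Phi(\theta)-2\langle c,X\theta\rangle+\|c\|_2^2=\|g(\theta)-c\|_2^2+2\sum_jc_j\langle x_j,\theta\rangle_-\ge0.$$

On $P'$ the squared norm is at most $2+8\sqrt d$. Only saturated indices contribute to the sum, and by (11) each contributes at most $\sqrt R\,b_j^2$. Thus $\Psi\le2+16\sqrt d\le18\sqrt d$ on $P'$. ∎

### A.2 Proof of Proposition 3.4

Let $p$ have independent entries $1/U_c$, with $U_c$ uniform on $(0,1)$. Normalize $\|\pi_-\|_1=1$, and put $\rho=8(1+\log4B)$.

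Some entry of $p$ exceeds $4B$ with probability at most $1/4$, and $\mathbb E\min\{p_c,4B\}=1+\log4B$. So $\langle p,\pi_+\rangle\le\rho$ with probability at least $1/2$. Independently,

$$\Pr(\langle p,\pi_-\rangle>\rho)\ge1-\prod_c\big(1-\pi_-(c)/\rho\big)\ge1-e^{-1/\rho}.$$

Thus $\Pr(\langle p,\pi\rangle<0)\ge1/(4\rho)$.

For $N$ independent samples, the expected uniform deviation of empirical frequencies over a class of VC dimension $B$ is at most $C\sqrt{B/N}$ (Vershynin, 2018, Section 8.3). So some sample of size $O(B\rho^2)$ has at least $B$ points in each of these halfspaces. Almost surely, any $B$ sample points are linearly independent. ∎

### A.3 Proof of Proposition 3.5

We take $\gamma$ small and prove the statement with $5\gamma$ in place of $\gamma$. We first build a suitable system with very large tables, and then shrink the tables by a gluing argument.

Here $\mathbb F=\mathbb F_2$, logarithms are binary, and constants may depend on $\gamma$. Measures are signed, $\|\cdot\|$ is the $\ell_1$ norm, and *$k$-sparse* means having at most $k$ atoms.

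**Lossless families.** A finite family of maps is *$(k,\eta)$-lossless* if $\mathbb E_h|h(A)|\ge(1-\eta)|A|$ whenever $|A|\le k$. We use the linear version, due to Cheraghchi, of the construction of Guruswami et al. (2009).

**Fact** (Cheraghchi and Indyk, 2015, Theorem 12 and Lemma 8). *Fix $\alpha>0$. For $\kappa\le n_0$ and $\eta\in(0,1)$, there is a $(2^\kappa,\eta)$-lossless family of $D\le(Cn_0\kappa/\eta)^{1+1/\alpha}$ linear maps $\mathbb F^{n_0}\to\mathbb F^r$, with $r\le\log D+(1+\alpha)\kappa$.*

A *graph over $h$* is a measure with at most one atom in each fiber of $h$. Let $\operatorname{col}_h(\xi)$ be the distance from $\xi$ to the nearest such graph. It equals $\int_0^\infty(|A_u|-|h(A_u)|)\,du$, where $A_u=\{|\xi|>u\}$. Hence, for a $(k,\eta)$-lossless family and $k$-sparse $\xi$,

$$\mathbb E_h\operatorname{col}_h(\xi)\le\eta\|\xi\|,\qquad\mathbb E_h\|h\xi\|\ge(1-2\eta)\|\xi\|. \tag{12}$$

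Suppose $\xi,\xi'$ are graphs over $h$, and $h$ together with a nonempty collection of maps $\phi_j$ separates points. Checking one fiber at a time gives

$$\|\xi-\xi'\|\le\sum_j\|(h,\phi_j)(\xi-\xi')\|. \tag{13}$$

Fix the parameters

$$\kappa=\lceil(1+\gamma)\log m\rceil,\qquad k_0=2^\kappa,\qquad L=\lceil(1+2\gamma)\kappa\rceil,$$

$$N=\lceil L^{1/10}\rceil,\qquad\eta=2^{-N},\qquad J=\lceil4L/N\rceil.$$

Both $2^J$ and $2^{O(N^3)}$ are $m^{o(1)}$. Let $G=\mathbb F^L$ and $\Sigma=\mathbb F^b$, where $1\le b\le L^{O(1)}$.

**Lemma A.1.** *There is a family $\mathcal R$ of $2^{O(N)}$ linear maps $R:\Sigma\to G$ such that the maps $(z,y)\mapsto z+Ry$ are $(k_0,\eta)$-lossless.*

*Proof.* Apply the Fact with $n_0=L+b$, $\alpha=\gamma$ and error $\eta/4$. The output length is at most $L$. Replace each map by a surjection onto $\mathbb F^L$ whose kernel lies in the old kernel. This creates no new collisions.

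A random $L$-dimensional subspace complements a given kernel with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. Choose one that complements at least a quarter of the kernels, identify it with $G$, and keep only those maps. The error is now at most $\eta$. Each kept map is invertible on $G$, so it takes the required form after a change of output coordinates. ∎

**Gluing.** Let $\Omega=G\times\Sigma^N$, with coordinates $(z,y_1,\dots,y_N)$. Let $\mathcal R^+\supseteq\mathcal R$ be a finite set of linear maps $\Sigma\to G$. For $\omega=(R_1,\dots,R_N)\in(\mathcal R^+)^N$ and $I\subseteq[N]$ with $|I|\le2$, define

$$h_\omega=z+\sum_jR_jy_j,\qquad T_{\omega,I}=(h_\omega,(y_j)_{j\in I}).$$

If $I'\subseteq I$ and $\omega'$ agrees with $\omega$ outside $I$, then $T_{\omega',I'}=\Pi T_{\omega,I}$ for a linear map $\Pi$. We call these relations *basic links*.

Applying Lemma A.1 to one $y_j$ at a time, within each fiber of the remaining ones, gives two facts.

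- The maps $h_\omega$, for $\omega\in\mathcal R^N$, are $(k_0,N\eta)$-lossless.
- Fix $(\omega,I)$, and form $\omega'$ by redrawing the entries in $I$ from $\mathcal R$. The link maps from $(\omega,I)$ to $(\omega',\emptyset)$ are $(k_0,2\eta)$-lossless.

**Lemma A.2.** *Let $2^Jk\le k_0$. Suppose $k$-sparse measures $\xi_{\omega,I}$ on $G\times\Sigma^I$ have norm at most $M$ and satisfy $\|\Pi\xi_{\omega,I}-\xi_{\omega',I'}\|\le E$ on every basic link. Then some $2^Jk$-sparse measure $\nu$ on $\Omega$ satisfies*

$$\|T_{\omega,I}\nu-\xi_{\omega,I}\|\le CN^2E+M/m^2\quad\text{for all }\omega\in(\mathcal R^+)^N,\ |I|\le2.$$

*Proof.* Put $\delta=\eta M+E$. In expectations, $\omega$ is uniform on $\mathcal R^N$.

*Step 1: the average table bounds every table.* Redraw the entries in $I$ and pass to $(\omega',\emptyset)$. By (12), the expected loss of norm is $O(\delta)$. Then, for $j=1,\dots,N$, use $\|\xi_{\omega',\emptyset}\|\le\|\xi_{\omega',\{j\}}\|+E$ and redraw entry $j$. This gives

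$$\max_{\omega,I}\|\xi_{\omega,I}\|\le\mathbb E_\omega\|\xi_{\omega,\emptyset}\|+CN\delta. \tag{14}$$

*Step 2: each $\omega$ proposes a measure.* Let $\bar\xi_I$ be a graph over the $G$-coordinate nearest to $\xi_{\omega,I}$, at distance $c_I$. Let $\omega^0$ agree with $\omega$ outside $I$ and take fixed values on $I$. The link from $(\omega^0,I)$ to $(\omega,I)$ is a bijection. Applying (12) to $\xi_{\omega^0,I}$ therefore gives $\mathbb Ec_I\le2\delta$.

Each $\bar\xi_{\{j\}}$ is supported on the graph of a function $Y_j:G\to\Sigma$. For each $a\in G$, let $\nu_\omega$ put mass $\xi_{\omega,\emptyset}(a)$ at the point of $\Omega$ with $h_\omega=a$ and $y_j=Y_j(a)$ for all $j$. This is a $k$-sparse graph over $h_\omega$, of norm at most $M$, and $h_\omega\nu_\omega=\xi_{\omega,\emptyset}$.

The measures $T_{\omega,\{j\}}\nu_\omega$ and $\bar\xi_{\{j\}}$ lie on the same graph, so their distance equals that of their $G$-marginals. Thus $\|T_{\omega,\{j\}}\nu_\omega-\xi_{\omega,\{j\}}\|\le E+2c_{\{j\}}$. For $|I|=2$, applying (13) to $T_{\omega,I}\nu_\omega$ and $\bar\xi_I$ now gives

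$$\mathbb E\|T_{\omega,I}\nu_\omega-\xi_{\omega,I}\|\le\mathbb E\Big[4E+3c_I+2\sum_{j\in I}c_{\{j\}}\Big]\le C\delta. \tag{15}$$

*Step 3: the proposals agree.* Let $\omega,\omega'$ each be uniform and agree outside entry $j$. Both $\nu_\omega$ and $\nu_{\omega'}$ are graphs over $(h_\omega,y_j)$, since this pair determines $h_{\omega'}$. By (13),

$$\|\nu_\omega-\nu_{\omega'}\|\le\sum_{j'\ne j}\|T_{\omega,\{j,j'\}}(\nu_\omega-\nu_{\omega'})\|.$$

Each term has expectation $O(\delta)$, by (15) and the link from $(\omega',\{j,j'\})$ to $(\omega,\{j,j'\})$. Changing one entry at a time gives $\mathbb E\|\nu_\omega-\nu_{\omega'}\|\le CN^2\delta$ for independent $\omega,\omega'$. So some proposal $\nu^1$ satisfies $\mathbb E_\omega\|h_\omega\nu^1-\xi_{\omega,\emptyset}\|\le CN^2\delta$.

*Step 4: iteration.* The residuals $\xi_{\omega,I}-T_{\omega,I}\nu^1$ are $2k$-sparse, have norm at most $2M$, and have the same link errors as before. By (14), their norms are at most $CN^2(\eta M+E)$. Carry out $J$ such rounds and let $\nu$ be the sum of the chosen proposals. It is $2^Jk$-sparse. Since $CN^2\eta\le2^{-N/2}$, the final residuals have norm at most $2CN^2E+2^{-2L}M$. ∎

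**Networks.** A *network* is a list of links $(U,\Pi,U')$, where $U$ and $U'=\Pi U$ are linear maps from $\mathbb F^m$ to coordinate spaces and $\Pi$ is linear. The maps $U,U'$ are its *nodes*. Its *width* is the largest output length of a node.

An *assignment* gives each node a measure $\xi_U$ on its codomain. Let $E$ be the maximum of $\|\Pi\xi_U-\xi_{U'}\|$ over the links, and let $\bar M$ be the average of $\|\xi_U\|+\|\xi_{U'}\|$ over the links. The network is *$(k,A)$-sound* if each coordinate map $v_i$ is a node and every assignment of $k$-sparse measures satisfies

$$\max_i\|\xi_{v_i}\|\le A(\bar M+E).$$

**Lemma A.3.** *There is a $(k_0,m^{o(1)})$-sound network of width $L^{O(1)}$ with between $m$ and $m^{1+3\gamma}$ links.*

*Proof.* Put $r=\lceil(2+1/\gamma)\kappa\rceil$ and $a=\lceil\kappa^{5/\gamma}\rceil$. The Fact, with $\alpha=1/\gamma$, gives a $(k_0,1/4)$-lossless family of $D\le a^{1+2\gamma}$ linear maps $(\mathbb F^r)^a\to\mathbb F^r$. Repeating the family if necessary, assume $D\ge a$.

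Take an $a$-ary tree of height $H=\lceil\log_am\rceil$. Put the coordinate maps, padded to length $r$, at $m$ leaves, and link each to its unpadded version. Put the zero map at the other leaves.

A vertex of height $j$ carries $D^j$ maps, defined recursively. For each index in $[D]^{j-1}$, concatenate the children's maps with that index, and compose the result with each member of the lossless family. Link the concatenation to its $a$ components and its $D$ images. The width is $ar$, and there are at most $3HD^H\le m^{1+3\gamma}$ links.

By (12), the norm at a component is at most twice the average norm at the $D$ images, plus $3E$. We follow this inequality from a leaf to the root. The average norm over the $D^H$ root maps is at most $3H\bar M$. This gives soundness with $A=3H2^H=m^{o(1)}$. ∎

**Lemma A.4.** *Let $k\le k_0/2$. Suppose a $(k,A)$-sound network has width $w\le L^{O(1)}$ and $S$ links, where $m\le S\le m^{3/2}$. Then there is a $(2^{-J}k,\,m^{o(1)}A)$-sound network of width at most $L+2\lceil w/N\rceil$, with between $m$ and $m^{o(1)}S$ links.*

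*Proof.* Take $b=\lceil w/N\rceil$. Pad each old node with zeros to a map into $\Sigma^N$, and put $\widetilde U=(0,U):\mathbb F^m\to\Omega$. For a link $e=(U,\Pi,U')$, let $\widetilde\Pi:\Omega\to\Omega$ fix the $G$-coordinate, discard the padding, apply $\Pi$, and pad again. Then $\widetilde\Pi\widetilde U=\widetilde U'$.

For $\omega\in\mathcal R^N$ we have $h_\omega\widetilde\Pi=h_{\omega'}$ for some tuple $\omega'$ of linear maps. Let $\mathcal R_e$ consist of $\mathcal R$ and all entries of these tuples, so $|\mathcal R_e|\le2^{O(N^2)}$. The new network contains:

- for each $e$, all basic links for $\mathcal R_e$ composed with $\widetilde U$, and all basic links for $\mathcal R$ composed with $\widetilde U'$;
- for each $i$, one link from a node $T_{\omega,\{1\}}\widetilde v_i$, with $\omega\in\mathcal R^N$, to $v_i$.

Each old link creates $2^{O(N^3)}$ new ones. The size and width are therefore as claimed.

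Consider a $2^{-J}k$-sparse assignment $\xi$ on the new network, with parameters $E$ and $\bar M$. All its norms are at most $m^2\bar M$. So Lemma A.2 applies with final error $E'=CN^2E+\bar M$. It gives a $k$-sparse measure $\nu_U$ for each old node, using $\mathcal R$ and $\widetilde U$. It also gives a $k$-sparse measure $\nu_e$ for each old link, using $\mathcal R_e$ and $\widetilde U$.

For every $\omega\in\mathcal R^N$, both $h_\omega\nu_e$ and $h_\omega\nu_U$ are within $E'$ of the measure at the node $h_\omega\widetilde U$. Likewise, both $h_\omega\widetilde\Pi\nu_e$ and $h_\omega\nu_{U'}$ are within $E'$ of the measure at $h_{\omega'}\widetilde U=h_\omega\widetilde U'$. By (12),

$$\|\nu_e-\nu_U\|\le4E',\qquad\|\widetilde\Pi\nu_e-\nu_{U'}\|\le4E',\qquad\|\nu_U\|\le2\max_{\omega\in\mathcal R^N}\|\xi_{h_\omega\widetilde U}\|+2E'.$$

Project each $\nu_U$ to the codomain of $U$. This is a $k$-sparse assignment on the old network, with link error at most $8E'$ and average norm at most $m^{o(1)}\bar M+4E'$. Its measure at $v_i$ is within $E+E'$ of $\xi_{v_i}$. Soundness of the old network now gives the claim. ∎

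**Completing the proof.** Start from Lemma A.3, with sparsity $k_0/2$, and apply Lemma A.4 a number of times depending only on $\gamma$. This produces an $(m,A)$-sound network with $A=m^{o(1)}$, width $(1+o(1))L$, and at most $m^{1+3\gamma+o(1)}$ links. Let $\mathcal H$ list both ends of every link, with all codomains embedded in one set of size $B$. Then $m\le|\mathcal H|\le m^{1+4\gamma}$ and $B\le m^{1+4\gamma}$.

Given $\mu$, let $\xi_h$ keep the $m$ entries of $h\mu$ largest in absolute value. Then $\xi_{v_i}=v_i\mu$. Summing $j^{-3/2}$ gives

$$\|h\mu\|\le3\|h\mu\|_*,\qquad\|h\mu-\xi_h\|\le2\|h\mu\|_*/\sqrt m.$$

Write $W^2=|\mathcal H|^{-1}\sum_h\|h\mu\|_*^2$. This assignment has $\bar M\le6W$ and $E\le4W\sqrt{|\mathcal H|/m}$. By soundness,

$$\|v_i\mu\|^2\le100A^2\,\frac{|\mathcal H|}{m}\,W^2\le m^{5\gamma}W^2,$$

which implies (8) with $5\gamma$ in place of $\gamma$. ∎
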